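# Edgeworth Expansions of Arbitrary Order for the Robbins–Monro Process

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the recursion $X_{n+1}=X_n-\frac an(f(X_n)-V_n)$ for the zero $\vartheta$ of a function $f\colon\mathbb R\to\mathbb R$. The errors are i.i.d., centered and nondegenerate, and $f$ is quasi-linear with lower slope greater than $1/(2a)$. For every $r\ge1/2$ we expand the distribution function of the normalized process up to a uniform error $o(n^{-r})$. We assume that $f$ is smooth of order greater than $2r+1$ at the point $\vartheta$, and that the errors and the starting value have a moment of order $m$, where $m\ge2r+2$ and $m>2r+r/(af'(\vartheta)-1/2)$. Neither moment threshold can be lowered in this class of processes. No Cramér condition is needed unless $af'(\vartheta)$ is an integer not exceeding $r+1/2$. At these integers the expansion can fail, and we give two additional conditions, each of which restores it. In particular, for $af'(\vartheta)>1$ three moments suffice for the error $o(1/\sqrt n)$ and four for $o(1/n)$.

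**Key words:** stochastic approximation, Robbins–Monro procedure, Edgeworth expansion, moment conditions, Cramér's condition.

**Mathematics Subject Classification:** 62L20, 60F05.

## 1. INTRODUCTION

This paper takes up the one- and two-term Edgeworth expansions which Dippon [5] obtained for the Robbins–Monro (R–M) process. We extend them to arbitrary order and to smaller step lengths, and we determine how many moments they need.

The procedure of Robbins and Monro [13] locates the zero $\vartheta$ of a regression function $f\colon\mathbb R\to\mathbb R$ from noisy evaluations by iterating
$$X_{n+1}=X_n-\frac an\big(f(X_n)-V_n\big),\qquad n\in\mathbb N. \tag{1}$$
Put
$$\lambda=af'(\vartheta),\qquad \delta=\lambda-\tfrac12,\qquad \sigma_n^2=\operatorname{var}(X_{n+1}),\qquad W_n=\frac{X_{n+1}-\vartheta}{\sigma_n}.$$
Asymptotic normality for $\lambda>1/2$ was shown by Sacks [14], and a Berry–Esseen bound for $\lambda>1$ by Renz [12]. Building on [3, 4], Dippon [5, Theorems 3 and 4] expanded $P(W_n\le x)$ in two cases, with $m$ denoting the order of the moments assumed:

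- up to $o(1/\sqrt n)$, if $\lambda>1$, $m\ge6$ and $m>2(2\lambda-1)/(\lambda-1)$;
- up to $o(1/n)$, if $\lambda>3/2$, $m\ge12$ and $m>3(2\lambda-1)/(\lambda-3/2)$.

He suggested that fewer moments should suffice [5, Remark 5(c)].

Later work allows more general recursions but mostly concerns the Gaussian approximation. Konakov, Mammen and Huang [9] prove local limit theorems for errors with smooth densities. Wasserstein bounds are given in [7, 10, 17]. In particular, Zhang and Xie [17] obtain the rate $n^{-1/2}$ for $\lambda>1$, and give examples with a bias of order $n^{-\delta}$ for $\lambda<1$ and $n^{-1/2}\log n$ for $\lambda=1$. Wang [16] studies an Edgeworth expansion for an affine recursion arising in Q-learning.

We keep the quasi-linearity assumption of [5]. For $r\ge1/2$, and $f$ smooth of order greater than $2r+1$ at $\vartheta$, we prove that
$$P(W_n\le x)=\Phi(x)+\sum_{\gamma}n^{-\gamma}\pi_\gamma(x,\log n)\phi(x)+o(n^{-r})$$
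with polynomials $\pi_\gamma$ and exponents $\gamma=i/2+j\delta\in(0,r]$ (Theorem 4). The moment assumptions are $m\ge2r+2$ and $m>2r+r/\delta$. A further condition is required only if $\lambda$ is an integer with $\lambda\le r+1/2$.

The two expansions of [5] therefore need only $m=3$ and $m=4$. With one additional term they extend to $\lambda>3/4$ (under Cramér's condition if $\lambda=1$) and to $\lambda>1$, respectively (Theorems 5 and 6). Corollary 8 treats confidence intervals. Proposition 9 shows that the moment thresholds cannot be lowered and that the exceptional integers are really exceptional.

The proof borrows several ideas. Expanding expectations of smooth functions along a semigroup is the method of Talay and Tubaro [15]. That varying weights can replace Cramér's condition is known for linear statistics from Albers, Bickel and van Zwet [1]. Our high-frequency bound is an $L^2$ contraction argument in the spirit of Dolgopyat [6]. It gains smoothness from commutators, as do Hörmander [8] and, for random walks, Diaconis and Hough [2].

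**Some Notation.** By $\xi$ we denote a standard normal variable, with distribution function $\Phi$ and density $\phi$, and by $H_j$ the monic Hermite polynomials. We write $\langle z\rangle=1+|z|$. The positive constants $c,C$ may change from line to line, and $O(n^{-\infty})$ means $O(n^{-K})$ for every $K$. We fix a smooth even $\chi\colon\mathbb R\to[0,1]$ which equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$, and put $\chi_R=\chi(\cdot/R)$.

## 2. EXPANSIONS OF ARBITRARY ORDER FOR THE ROBBINS–MONRO PROCESS

The first two conditions describe the model.

**Condition 1** (The process). *The function $f$ is measurable and $a>0$. The variables $V,V_1,V_2,\dots$ are i.i.d. with $EV=0$ and $EV^2=\sigma^2>0$, and $X_1$ is independent of them. For a real number $m$ specified below, $E|V|^m+E|X_1|^m<\infty$. The process $(X_n)$ is given by* (1).

**Condition 2** (The regression function). *We have $f(\vartheta)=0$ and $0<K_1\le f(x)/(x-\vartheta)\le K_2<\infty$ for all $x\neq\vartheta$. For some $\beta>2$ and real numbers $f_i$,*
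$$f(x)=\sum_{1\le i<\beta}\frac{f_i}{i!}(x-\vartheta)^i+O(|x-\vartheta|^\beta)\qquad(x\to\vartheta).$$

Thus $\lambda=af_1\ge aK_1$, and $f$ may be discontinuous away from $\vartheta$. As in [5] we shall assume $aK_1>1/2$, so that $\delta>0$. Put
$$\Lambda=\{i/2+j\delta\colon i,j=0,1,2,\dots\},\qquad s=\frac{a\sigma}{\sqrt{2\delta}},\qquad b_i=\frac{af_is^{i-1}}{i!}.$$
The third condition refers to the desired order $r$.

**Condition 3** (Absence of lattice effects). *At least one of the following holds:*

(i) *$\lambda$ is not an integer;*

(ii) *$\lambda>r+1/2$;*

(iii) *$f_l\ne0$ for some $l$ with $2\le l<\min\{2\lambda,\beta\}$;*

(iv) *$\limsup_{|t|\to\infty}|Ee^{\mathrm itV}|<1$ (Cramér's condition).*

**Theorem 4.** *Let $r\ge1/2$. Suppose that Conditions 1–3 are satisfied with $aK_1>1/2$, $\beta>2r+1$ and*
$$m\ge2r+2,\qquad m>2r+\frac r\delta. \tag{2}$$
*Then there are polynomials $\pi_\gamma$ in two variables such that, uniformly in $x\in\mathbb R$,*
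$$P(W_n\le x)=\Phi(x)+\sum_{\gamma\in\Lambda\cap(0,r]}n^{-\gamma}\pi_\gamma(x,\log n)\phi(x)+o(n^{-r}). \tag{3}$$
*No logarithms occur if $\lambda$ is irrational or if $\lambda>r+1/2$. In the latter case (3) is an expansion in powers of $1/\sqrt n$, and (2) reduces to $m\ge2r+2$.*

To state the first terms explicitly, let
$$\kappa_1=-\frac{b_2}{\lambda-1},\qquad \kappa_3=\frac{(2\lambda-1)^{3/2}EV^3/\sigma^3-6b_2}{3\lambda-2},$$
$$\kappa_4=\frac{(2\lambda-1)^2(EV^4/\sigma^4-3)-24b_3-24b_2\kappa_3}{4\lambda-3}.$$

**Theorem 5.** *Suppose that Conditions 1 and 2 are satisfied with $\lambda>3/4$, $aK_1>1/2$, $\beta>2$ and $m=3$. If $\lambda=1$, assume Cramér's condition as well. Then, uniformly in $x$,*
$$P(W_n\le x)=\Phi(x)-\Big(\bar\kappa_n+\frac{\kappa_3}{6\sqrt n}(x^2-1)\Big)\phi(x)+o\Big(\frac1{\sqrt n}\Big).$$
*Here, for some constant $c_*$, we have $\bar\kappa_n=\kappa_1n^{-1/2}+c_*n^{-\delta}$ if $\lambda\ne1$, and $\bar\kappa_n=(c_*-b_2\log n)n^{-1/2}$ if $\lambda=1$.*

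**Theorem 6.** *Suppose that Conditions 1 and 2 are satisfied with $\lambda>1$, $aK_1>1/2$, $\beta>3$ and $m=4$. Then, for some constant $c_*$ and uniformly in $x$,*
$$P(W_n\le x)=\Phi(x)+\Big(\frac{p_1(x)}{\sqrt n}-\frac{c_*}{n^\delta}+\frac{p_2(x)}n\Big)\phi(x)+o\Big(\frac1n\Big),$$
*where $p_1(x)=-\kappa_1-\kappa_3(x^2-1)/6$ and*
$$p_2(x)=-\frac{\kappa_1^2}2H_1(x)-\frac{\kappa_4+4\kappa_1\kappa_3}{24}H_3(x)-\frac{\kappa_3^2}{72}H_5(x).$$

**Remark 7.** (a) *The terms in $n^{-\delta}$.* They carry the memory of the early iterations, which is the obstruction pointed out in [5, Remark 5(b)]. For linear $f$, noninteger $\lambda$ and $\delta\le r$, computing $EX_n$ gives $c_*=E(X_1-\vartheta)/(s\Gamma(1-\lambda))$.

(b) *The coefficients.* Our $\kappa_1,\kappa_3,\kappa_4$ correspond to $k_{1,2},k_{3,1},k_{4,1}$ in [5], but differ from the printed values in three places. We obtain a factor $1/2$ in $k_{1,2}$, a factor $3$ in the second term of $k_{3,1}$, and $(2\lambda-1)^2$ in place of $4\lambda^2-1$ in $k_{4,1}$. As a check on the last point, $\kappa_4$ must vanish for linear $f$ and normal errors.

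(c) *Cases left open.* We do not decide the boundary case $m=2r+r/\delta\ge2r+2$. Nor do we claim that (3) fails for every process which violates Condition 3.

Let $P(|\xi|\le x_\alpha)=\alpha$. The functions $p_1\phi$ and $\phi$ are even, so the first two corrections in Theorem 6 cancel for symmetric intervals. This extends the two-sided statement of [5, Corollary 7] to $\lambda>1$ and four moments.

**Corollary 8.** *In the situation of Theorem 6, uniformly in $\alpha\in(0,1)$,*
$$P\big(|X_{n+1}-\vartheta|<\sigma_nx_\alpha\big)=\alpha+\frac2np_2(x_\alpha)\phi(x_\alpha)+o\Big(\frac1n\Big).$$

We say that (3) *fails* if it holds for no choice of the polynomials.

**Proposition 9.** *Let $r\ge1/2$ and $\lambda>1/2$.*

(a) *If $\lambda$ is an integer with $\lambda\le r+1/2$, $f$ is linear and $P(V=\pm1)=1/2$, then (3) fails.*

(b) *If $2\le m<\max\{2r+2,\,2r+r/\delta\}$, then (3) fails for some process with the given $\lambda$ which satisfies Condition 1, Condition 2 for every $\beta$, $aK_1>1/2$ and Cramér's condition.*

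## 3. PROOFS

We work directly with the Markov chain (1). Lemmas 10–14 expand expectations of smooth functions. Lemma 15 bounds the characteristic function of a nearby chain at high frequencies, and it is the only place where Condition 3 enters. The assumptions of Theorem 4 are in force until its proof is complete.

Put $Y_k=(X_k-\vartheta)/s$, $Z_k=\sqrt k\,Y_k$, $U_k=aV_k/s$, $U=aV/s$ and $F(x)=af(\vartheta+sx)/s$. Then $EU^2=2\delta$ and $F(x)=Q(x)+O(|x|^\beta)$ near $0$, where $Q(x)=\sum_{1\le i<\beta}b_ix^i$ and $b_1=\lambda$. The recursion becomes
$$Y_{k+1}=Y_k-\frac1k(F(Y_k)-U_k),\qquad Z_{k+1}=B_k(Z_k)+\epsilon_kU_k.$$
Here, with $\epsilon=k^{-1/2}$ and $F(0)/0:=\lambda$,
$$\epsilon_k=\epsilon\sqrt{1+\epsilon^2},\qquad B_k(z)=z+\epsilon^2z\Delta(\epsilon,\epsilon z),\qquad \Delta(\epsilon,x)=\frac{\sqrt{1+\epsilon^2}-1}{\epsilon^2}-\sqrt{1+\epsilon^2}\,\frac{F(x)}x.$$
Since $-C\le\Delta\le1/2-aK_1<0$, we have for large $k$ and $z\ne0$
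$$1/2\le1-C/k\le B_k(z)/z\le1-c/k. \tag{4}$$

**Lemma 10.** *The sequence $(|Z_n|^m)$ is uniformly integrable. This uses only (4) and Condition 1 with $m>2$.*

*Proof.* Each $Z_k$ has an $m$th moment. Let $G(z)=(|z|-R)_+^m$ with $R\ge0$. By (4), $G(B_k(z))\le(1-c/k)G(z)$. A second order Taylor expansion and $EU=0$ give
$$EG(Z_{k+1})\le\Big(1-\frac ck\Big)EG(Z_k)+\frac Ck\Big(E(|Z_k|-R)_+^{m-2}+k^{1-m/2}\Big),$$
with constants independent of $R$. For $R=0$, Young's inequality yields $\sup_kE|Z_k|^m<\infty$. Hence $E(|Z_k|-R)_+^{m-2}\le CR^{-2}$, and the recursion gives $\limsup_kEG(Z_k)\le CR^{-2}$. Finally, $|z|^m\le2^mG(z)$ for $|z|\ge2R$. □

For $p>0$ let $S^p$ be the space of smooth functions $g$ for which all the norms
$$\|g\|_{p,N}=\max_{0\le i\le N}\sup_z\langle z\rangle^{i-p}|g^{(i)}(z)|$$
are finite. For linear functionals $e_k$ on $S^p$ we write $e_k=O_p(a_k)$ if $|e_k(g)|\le Ca_k\|g\|_{p,N}$ with $C,N$ independent of $k$ and $g$. We use the functionals
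$$\mu_k(g)=Eg(Z_k),\qquad \ell_j(g)=Eg^{(j)}(\xi)=\int gH_j\phi,$$
and the Ornstein–Uhlenbeck semigroup
$$P_tg(z)=Eg\big(\theta z+\sqrt{1-\theta^2}\,\xi\big),\qquad\theta=e^{-\delta t}.$$
Its generator $L=\delta(\partial^2-z\partial)$ maps $S^p$ continuously into itself, and $\ell_jP_t=\theta^j\ell_j$.

**Lemma 11.** *For $N\ge p>0$ and all $t\ge0$,*
$$\Big\|P_tg-\sum_{0\le j<p}\theta^j\ell_j(g)\frac{H_j}{j!}\Big\|_{p,N}\le C\theta^p\|g\|_{p,N}.$$

*Proof.* Let $\|g\|_{p,N}=1$, and call the function on the left $u$. For $p\le i\le N$ we have $u^{(i)}=\theta^iP_tg^{(i)}$. The inequalities $\langle x+y\rangle^{p-i}\le\langle x\rangle^{p-i}\langle y\rangle^{i-p}$ and $\langle\theta z\rangle\ge\theta\langle z\rangle$ give
$$|u^{(i)}(z)|\le C\theta^i\langle\theta z\rangle^{p-i}\le C\theta^p\langle z\rangle^{p-i}.$$
For $i<p$ we have $Eu^{(i)}(\xi)=0$, so $u^{(i)}(z)=E\int_\xi^zu^{(i+1)}$. The bound $C\theta^p\langle z\rangle^{p-i}$ follows for these $i$ by downward induction. □

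Let $M=\lfloor m\rfloor$ and $0\le q\le m$, and suppose $|G^{(i)}(y)|\le\langle y\rangle^q$ for $i\le M+1$. Use Taylor's formula on $\{|uU|\le1\}$ and bound each term separately on the complement. This gives
$$\Big|EG(y+uU)-\sum_{j\le M}\frac{u^jEU^j}{j!}G^{(j)}(y)\Big|\le C\langle y\rangle^q|u|^m\omega(u), \tag{5}$$
where $\omega(u)=E\big[|U|^m\min\{1,|uU|^{M+1-m}\}\big]$ is bounded and decreases to $0$ as $|u|\downarrow0$.

Denote the difference in (5), with $G=g$ and $u=\epsilon_k$, by $R_kg(y)$. Since $m/2\ge1+r$, we have for $0<p\le m$
$$|(R_kg)^{(i)}(y)|\le Ck^{-1-r}\langle y\rangle^p\|g\|_{p,M+1+i}. \tag{6}$$
Put $\nu_k(g)=E(R_kg)(B_k(Z_k))$ and $t_k=\log(1+1/k)$.

**Lemma 12.** *Let $0<2\rho\le\beta-1$ and $p=m-2\rho>0$. Then*
$$\mu_{k+1}=\mu_kP_{t_k}+\sum_{1\le i<2\rho}k^{-1-i/2}\mu_kD_i+\nu_k+O_p(k^{-1-\rho}).$$
*The $D_i$ are differential operators with polynomial coefficients. They do not depend on $\rho$, and $D_i$ maps $S^p$ continuously into $S^{p+i}$.*

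*Proof.* It suffices to consider large $k$. We have
$$E\big(g(Z_{k+1})\mid Z_k=z\big)=\sum_{j\le M}\frac{\epsilon_k^jEU^j}{j!}g^{(j)}(B_k(z))+R_kg(B_k(z)).$$
Expand each $g^{(j)}(B_k(z))$ around $z$ to a fixed order $I\ge\rho$. By (4) the remainder is at most $C\epsilon^{2I+2}\langle z\rangle^p\|g\|_{p,N}$. The terms obtained are
$$\frac{EU^j}{j!\,i!}\,\epsilon^2\Big[\epsilon^{j+2i-2}(1+\epsilon^2)^{j/2}\Delta(\epsilon,x)^i\Big]z^ig^{(i+j)}(z),\qquad x=\epsilon z. \tag{7}$$
The term with $i=j=0$ is $g(z)$, and those with $j=1$ vanish.

In all other terms the bracket is bounded on $(0,1]\times\mathbb R$. As $2\rho\le\beta-1$, it differs on this whole set by $O((\epsilon+|x|)^{2\rho})$ from its Taylor polynomial in $(\epsilon,x)$ of degree less than $2\rho$. Note that $\epsilon+|x|=\epsilon\langle z\rangle$. Hence the terms (7) add up to
$$g(z)+\sum_{0\le i<2\rho}\epsilon^{2+i}A_ig(z)+O\big(\epsilon^{2+2\rho}\langle z\rangle^m\|g\|_{p,N}\big)$$
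with differential operators $A_i\colon S^p\to S^{p+i}$. Since $\Delta(0,0)=-\delta$ and $EU^2=2\delta$, we have $A_0=L$.

Taylor's formula in $t$ gives an expansion of the same form for $P_{t_k}g$, beginning with $g+\epsilon^2Lg+\frac12\epsilon^4(L^2-L)g$. Subtract it and take expectations, using Lemma 10. □

By an *expansion* we mean a finite linear combination of the functionals $n^{-\gamma}(\log n)^l\ell_j$, with $\gamma\in\Lambda$ and integers $l,j\ge0$. We identify it with the corresponding signed measure.

**Lemma 13.** *There are $\rho\in(r,r+1/2)$, $N\in\mathbb N$, a sequence $\varepsilon_n\to0$ and an expansion $\Psi_n$ such that, with $p=m-2\rho$,*
$$|\mu_n(g)-\Psi_n(g)|\le Cn^{-\rho}\|g\|_{p,N}+\varepsilon_nn^{-r}\|g\|_{m,0},\qquad g\in S^p. \tag{8}$$
*All terms of $\Psi_n-\ell_0$ have $0<\gamma\le r$ and $j\ge1$. No logarithms occur if $\delta$ is irrational or $\delta>r$.*

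*Proof. Step 1: orders below $r$.* We show by induction on $\lceil2\rho\rceil$ that, for each $\rho\in(0,r]\setminus\Lambda$,
$$\mu_n=\Psi_n^\rho+O_{m-2\rho}(n^{-\rho}) \tag{9}$$
with an expansion $\Psi_n^\rho$ whose exponents are less than $\rho$. Put $p=m-2\rho$. By (2), $p\delta>\rho$.

For $1\le i<2\rho$ we have $\rho-i/2\notin\Lambda$ and $p+i=m-2(\rho-i/2)$. So the induction hypothesis applies to $\mu_kD_i$; for $\rho<1/2$ there are no such terms. Integration by parts shows that $\ell_jD_i$ is a finite combination of $\ell_0,\ell_1,\dots$. By (6), $\nu_k=O_p(k^{-1-\rho})$. Thus Lemma 12 gives
$$\mu_{k+1}=\mu_kP_{t_k}+k^{-1}\Xi_k+e_k,\qquad e_k=O_p\big((k+1)^{-1-\rho}\big), \tag{10}$$
where $\Xi_k=\sum_{1\le i<2\rho}k^{-i/2}\Psi_k^{\rho-i/2}D_i$ is an expansion with exponents in $\Lambda+1/2$. Put $e_0=\mu_1$, $P_{k,n}=P_{\log(n/(k+1))}$ and $\theta_{k,n}=((k+1)/n)^\delta$. Iterating (10),
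$$\mu_n=\sum_{k=1}^{n-1}k^{-1}\Xi_kP_{k,n}+\sum_{k=0}^{n-1}e_kP_{k,n}. \tag{11}$$

In the first sum use $\ell_jP_{k,n}=\theta_{k,n}^j\ell_j$. The Euler–Maclaurin formula provides an asymptotic series
$$\sum_{k=1}^{n-1}k^{-1-\gamma}(\log k)^l\theta_{k,n}^j\sim\text{const}\cdot n^{-j\delta}+\sum_{i\ge0}n^{-\gamma-i}q_i(\log n) \tag{12}$$
with polynomials $q_i$, where $\deg q_i\le l$ unless $\gamma+i=j\delta$. For $l=0$ we have $q_0=1/(j\delta-\gamma)$ if $j\delta\ne\gamma$, and $q_0(y)=y$ otherwise. Since $\rho\notin\Lambda$, the first sum is an expansion with exponents less than $\rho$, plus $O_p(n^{-\rho})$.

By Lemma 11 the second sum equals
$$\sum_{j<p}\frac{n^{-j\delta}}{j!}\Big(\sum_{k<n}(k+1)^{j\delta}e_k(H_j)\Big)\ell_j+O_p\Big(\sum_{k<n}(k+1)^{-1-\rho}\theta_{k,n}^p\Big).$$
The remainder is $O_p(n^{-\rho})$ because $p\delta>\rho$. The terms with $j\delta>\rho$ are $O_p(n^{-\rho})$ too. If $j\delta<\rho$, the inner series converges with tail $O(n^{j\delta-\rho})$, so the term is a constant multiple of $n^{-j\delta}\ell_j$ plus $O_p(n^{-\rho})$. This proves (9).

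The only term with exponent $0$ is a constant multiple of $\ell_0$. Taking $g=1$ shows that the total coefficient of $\ell_0$ in $\Psi_n^\rho$ is $1$. A logarithm can first arise only if some $j\delta<\rho$ lies in $\Lambda+1/2$. This forces $\delta$ to be rational and less than $\rho$.

*Step 2: order $r$.* Fix $0<\rho_0<\min\{\delta,1/2\}$. By Step 1 there is $N_0\ge1$ with
$$|\mu_k(g)-\ell_0(g)|\le Ck^{-\rho_0}\|g\|_{m-2\rho_0,N_0}. \tag{13}$$
Put $\rho_1=\rho_0/(N_0+1)$. Choose $\rho\in(r,r+\rho_1)$ so close to $r$ that
$$(r,\rho]\cap\Lambda=\emptyset,\qquad 2\rho\le\beta-1,\qquad (m-2\rho)\delta>\rho.$$
Then $1<p<m-1$. The argument of Step 1 applies to this $\rho$, except for the estimate of $\nu_k$, which we now refine.

Let $G=k^{1+r}R_kg$, where $\|g\|_{p,M+1+N_0}\le1$. By (6), $|G^{(i)}(y)|\le C\langle y\rangle^{m-1}$ for $i\le N_0$. By (4) and Lemma 10,
$$E|G(B_k(Z_k))-G(Z_k)|\le C/k.$$
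For $R\ge1$ we have $\|G\chi_R\|_{m-2\rho_0,N_0}\le CR^{N_0}$, while $G(1-\chi_R)$ has expectation $O(1/R)$ under both $\mu_k$ and $\ell_0$. Applying (13) with $R=k^{\rho_1}$ gives
$$\nu_k=\ell_0R_k+O_p(k^{-1-\rho}).$$
So (11) holds with the additional summand $\sum_{k=1}^{n-1}\ell_0R_kP_{k,n}$.

To bound it, put $\bar g(y)=Eg(\xi+y)$. Differentiating the normal density shows that $|\bar g^{(i)}(y)|\le C_i\langle y\rangle^m\|g\|_{m,0}$ for all $i$. Moreover $E(P_{k,n}g)(\xi+y)=\bar g(\theta_{k,n}y)$. Apply (5) to $\bar g$ with $y=0$ and $u=\theta_{k,n}\epsilon_k$ to get
$$\sum_{k=1}^{n-1}|\ell_0(R_kP_{k,n}g)|\le C\|g\|_{m,0}\sum_{k=1}^{n-1}\theta_{k,n}^mk^{-1-r}\omega(\epsilon_k).$$
The last sum is $o(n^{-r})$, since $m\delta>r$ and $\omega(\epsilon_k)\to0$. As $(r,\rho]\cap\Lambda=\emptyset$, all assertions follow. □

**Lemma 14.** *For every $\eta>0$ we have $P(|Z_n|>n^\eta)=o(n^{-r})$. Moreover $EZ_n^j=\Psi_n(z^j)+o(n^{-r})$ for $j=1,2$.*

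*Proof.* For the first assertion apply (8) to $1-\chi_R$ with $R=n^\eta/2$. The norms of this function are bounded in $n$.

If $j\le p$, the second assertion is a case of (8). There remains $j=2>p$. Take $g=z^2\chi_R$ with $R=\varepsilon\sqrt n$ and fixed $\varepsilon>0$. The right side of (8) is at most
$$Cn^{-\rho}R^{2-p}+o(n^{-r})\le C\varepsilon^{2-p}n^{-r}+o(n^{-r}).$$
By Lemma 10, $E(Z_n^2;|Z_n|>R)\le R^{2-m}E(|Z_n|^m;|Z_n|>R)=o(n^{-r})$. Now let $\varepsilon\to0$. □

We turn to high frequencies. Let $0<\eta<1/2$, $n_0=\lceil n/2\rceil$, $\tilde F=Q\chi$ and $\tilde U_k=U_k1_{\{|U_k|\le\sqrt n\}}$. For $n_0\le k\le l\le n$ put
$$T_k(x)=x-\frac1k(\tilde F(x)-\tilde U_k),\qquad T_{k,l}=T_{l-1}\circ\dots\circ T_k.$$
For large $n$ these maps are increasing diffeomorphisms. Whatever the values of the errors, the chain rule gives
$$|\log T_{k,l}'|\le C(l-k)/n,\qquad |T_{k,l}^{(i)}|\le C_i\quad(i\ge2). \tag{14}$$

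Let $\Omega_n$ be the event that $|\sum_{k=n_0}^l\tilde U_k/k|\le n^{\eta-1/2}$ for all $l\le n$. Since $E\tilde U_k=O(n^{-1/2})$, Bernstein's inequality gives $P(\Omega_n^c)=O(n^{-\infty})$. On $\Omega_n$, Gronwall's inequality gives $|T_{k,l}(0)|\le Cn^{\eta-1/2}$.

**Lemma 15.** *If $\eta>0$ and $x_0>0$ are small enough, the functions*
$$u_k(x)=E\big[e^{\mathrm i\tau T_{k,n}(x)}\chi_{x_0}(T_{k,n}(x))\big]$$
*satisfy $\sup_x|u_{n_0}(x)|=O(n^{-\infty})$, uniformly in $n^{1/2+\eta}\le|\tau|\le n^{r+1/2+2\eta}$.*

*Proof.* We may take $\tau>0$. Let $\|\cdot\|$ be the norm of $L^2(\mathbb R)$. We have $\|u_k\|\le C$, $\|u_k'\|\le C\tau$ and $\sup|u|^2\le2\|u\|\|u'\|$. It is therefore enough to show
$$\|u_{n_0}\|=O(n^{-\infty}). \tag{15}$$

*Step 1: localization.* By (14), the phase $\tau T_{k,n}(x)-yx$ has derivative of modulus at least $c(\tau+|y|)$ when $|y|\notin[\tau/C,C\tau]$. Its higher derivatives are $O(\tau)$. The amplitude has bounded derivatives and a support of bounded length. Repeated integration by parts gives, for every $K$,
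$$|\hat u_k(y)|\le C_K(\tau+|y|)^{-K},\qquad |y|\notin[\tau/C,C\tau]. \tag{16}$$
On $\Omega_n$ and for large $n$, the amplitude vanishes outside $J=[-C_0x_0,C_0x_0]$, where $C_0$ does not depend on $x_0$. Hence $\|u_k'1_{J^c}\|\le C\tau P(\Omega_n^c)$. Together with (16) and Plancherel's theorem this yields
$$\|u_k'1_J\|\ge c\tau\|u_k\|-O(n^{-\infty}),\qquad\|u_k''\|\le C\tau^2\|u_k\|+O(n^{-\infty}). \tag{17}$$

*Step 2: an energy inequality.* Put $v_k=Eu_{k+1}(\cdot+\tilde U_k/k)$, so that $u_k(x)=v_k(x-\tilde F(x)/k)$. Let $\bar U$ be the difference of two independent copies of $\tilde U_k$. Then
$$d_k:=\|u_{k+1}\|^2-\|v_k\|^2=\tfrac12E\|u_{k+1}(\cdot+\bar U/k)-u_{k+1}\|^2, \tag{18}$$
and a change of variables gives
$$\|u_k\|^2+d_k\le(1+C/n)\|u_{k+1}\|^2. \tag{19}$$
Since $\sigma>0$, there is $c_1>0$ with $P(c_1\le\bar U\le1/c_1)\ge c_1$ for large $n$.

Under Condition 3(iv) we have $E(1-\cos y\bar U)\ge c\min\{y^2,1\}$ for all $y$ and large $n$. For small $|y|$ this follows from the choice of $c_1$. For the other $y$ it holds because the characteristic function of $\tilde U_k$ converges uniformly to that of $U$. By (16) and (18),
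$$d_k\ge cn^{2\eta-1}\|u_{k+1}\|^2-O(n^{-\infty}),$$
and (19) implies (15). It remains to treat cases (i)–(iii).

*Step 3: reduction to a claim.* Define
$$G_0=1,\qquad G_j=(\tilde F'-j)G_{j-1}-\tilde FG_{j-1}'.$$

**Claim.** *Let $j,q\ge0$ be integers with $G_j^{(q)}(0)\ne0$, and let $x_0$ be so small that $G_j^{(q)}$ has no zero in $J$. Then (15) holds uniformly in*
$$n^{(q+1)/2+\eta}\le\tau\le n^{j+q+1-\eta}. \tag{20}$$

We first deduce the lemma. Clearly $G_j(0)=\prod_{i=1}^j(\lambda-i)$. In case (i) take $q=0$ and $j$ large. If $\lambda$ is an integer, the choice $q=0$, $j=\lambda-1$ covers $n^{1/2+\eta}\le\tau\le n^{\lambda-\eta}$. For small $\eta$ this settles case (ii).

In case (iii), with integer $\lambda$, let $l\ge2$ be minimal with $b_l\ne0$. By induction $G_j(x)=G_j(0)+a_jx^{l-1}+O(x^l)$, where $a_0=0$ and
$$a_j=-(j+\lambda(l-2))a_{j-1}+lb_lG_{j-1}(0).$$
The solution of this recursion is
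$$a_j=\frac{lb_l}{\lambda(l-1)}\Big(G_j(0)-(-1)^j\prod_{i=1}^j\big(i+\lambda(l-2)\big)\Big).$$
For $j\ge\lambda$ we have $G_j(0)=0$, and so $a_j\ne0$. Taking $q=l-1$ and $j$ large covers all required $\tau\ge n^{l/2+\eta}$. Since $l/2<\lambda$, the two ranges overlap for small $\eta$.

*Step 4: little decay implies near invariance.* We now prove the claim. Let $\varepsilon_0\in(0,1)$ be a small constant, fixed in Step 5. Let $h$ be the largest integer such that
$$\alpha:=(h/n)^j(\sqrt h/n)^{q+1}\le\varepsilon_0/\tau.$$
Uniformly in the range (20) we have $h\to\infty$, $\alpha\tau\to\varepsilon_0$, and $h\le n^{1-\eta'}$ for some $\eta'>0$.

It suffices to find, for each $K$, a constant $c>0$ such that for large $n$ and $n_0+(j+1)h\le l\le n$,
$$\|u_l\|>n^{-K}\quad\Longrightarrow\quad\|u_{l-(j+1)h}\|\le(1-c)\|u_l\|. \tag{21}$$
Indeed, $[n_0,n]$ contains at least a constant times $n^{\eta'}$ consecutive blocks of length $(j+1)h$, so (19) and (21) give $\|u_{n_0}\|=O(n^{-K})$.

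Suppose (21) is false. Then along a sequence of triples $(n,\tau,l)$ with $n\to\infty$ we have
$$\mathsf e:=\|u_l\|>n^{-K},\qquad \|u_{l_0}\|\ge(1-o(1))\mathsf e,\qquad l_0=l-(j+1)h.$$
By (19) and $h=o(n)$,
$$\|u_k\|=(1+o(1))\mathsf e\ \text{ uniformly in }l_0\le k\le l,\qquad\sum_{l_0\le k<l}d_k=o(\mathsf e^2).$$
By averaging, there is $k_0\in(l_0,l_0+h]$ such that the times $k_i=k_0+ih$ satisfy $\sum_{i=0}^jd_{k_i-1}=o(\mathsf e^2/h)$. By (18), there is $d\in[c_1,1/c_1]$ such that, for each $i$, translation by $d/(k_i-1)$ changes $u_{k_i}$ by $o(\mathsf e/\sqrt h)$ in norm. Repeat this translation $\lfloor\sqrt h/d\rfloor$ times. With $v=d\lfloor\sqrt h/d\rfloor=(1+o(1))\sqrt h$ we get
$$\|u_{k_i}(\cdot+v/(k_i-1))-u_{k_i}\|=o(\mathsf e),\qquad0\le i\le j. \tag{22}$$

Next, $u_{k_i}=E\,u_{k_{i+1}}\circ T_{k_i,k_{i+1}}$ for $i<j$. Hence, by (14),
$$E\|u_{k_{i+1}}\circ T_{k_i,k_{i+1}}-u_{k_i}\|^2=E\|u_{k_{i+1}}\circ T_{k_i,k_{i+1}}\|^2-\|u_{k_i}\|^2=o(\mathsf e^2).$$
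The map $T_{k_i,k_{i+1}}$ depends on a vector of $h$ errors whose law is the same for all $i$. Write $T_i^w$ for the map obtained when this vector equals $w=(w_1,\dots,w_h)$. By the inequalities of Markov and Chebyshev, one deterministic $w$ can be chosen for each $n$ such that
$$\sum|w_\nu|=O(h),\qquad\sum w_\nu=o(h),\qquad\|u_{k_{i+1}}\circ T_i^w-u_{k_i}\|=o(\mathsf e)\quad(0\le i<j). \tag{23}$$

*Step 5: commutators.* Let $\mathcal A$ be a sequence of diffeomorphisms of $\mathbb R^2$, let $\alpha_1\to0$ be positive numbers, and let $\mathsf A$ be a vector field bounded together with all its derivatives. Write $\mathcal A\simeq\alpha_1\mathsf A$ if $(\mathcal A-\mathrm{id})/\alpha_1\to\mathsf A$ uniformly on $\mathbb R^2$, together with each derivative. If also $\mathcal B\simeq\alpha_2\mathsf B$, then
$$[\mathcal A,\mathcal B]:=\mathcal B^{-1}\circ\mathcal A^{-1}\circ\mathcal B\circ\mathcal A\simeq\alpha_1\alpha_2[\mathsf A,\mathsf B], \tag{24}$$
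where $[\mathsf A,\mathsf B]=(D\mathsf B)\mathsf A-(D\mathsf A)\mathsf B$. To see this, write $\mathcal A=\mathrm{id}+\alpha_1\mathsf A_n$ and $\mathcal B=\mathrm{id}+\alpha_2\mathsf B_n$. Then
$$\frac{\mathcal B\circ\mathcal A-\mathcal A\circ\mathcal B}{\alpha_1\alpha_2}=\int_0^1\big(D\mathsf B_n(\mathrm{id}+y\alpha_1\mathsf A_n)\mathsf A_n-D\mathsf A_n(\mathrm{id}+y\alpha_2\mathsf B_n)\mathsf B_n\big)\,dy,$$
which tends to $[\mathsf A,\mathsf B]$ with all derivatives. The Jacobian matrix of $(\mathcal A\circ\mathcal B)^{-1}$ tends to the identity matrix with all derivatives. Integrating it along the segment from $\mathcal A\circ\mathcal B$ to $\mathcal B\circ\mathcal A$ gives (24).

Let $\psi$ be smooth with compact support and $\psi(t)=1/t$ on $[1/4,2]$. Define
$$\mathcal S_y(t,x)=\Big(t+\frac1n,\ x-\frac{\psi(t)}n(\tilde F(x)-y)\Big),\qquad\mathcal T=\mathcal S_{w_h}\circ\dots\circ\mathcal S_{w_1},$$
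$$\mathcal G(t,x)=\Big(t,\ x+\frac vn\psi\Big(t-\frac1n\Big)\Big).$$
Call the line $t=k_i/n$ *level $i$*. Then $\mathcal T$ maps level $i$ to level $i+1$ by $T_i^w$, and $\mathcal G$ acts on level $i$ by the translation in (22).

In every $C^N$ norm, $\mathcal S_y-\mathrm{id}=O((1+|y|)/n)$. By induction and (23), all partial compositions in $\mathcal T$ are therefore $\mathrm{id}+O(h/n)$. So the second component of $\mathcal T-\mathrm{id}$ is
$$\frac{\psi(t)}n\sum_\nu(w_\nu-\tilde F(x))+O(h^2/n^2)$$
in every such norm. Consequently
$$\mathcal T\simeq\frac hn\mathsf T,\quad\mathsf T=\partial_t-\psi(t)\tilde F(x)\partial_x,\qquad\qquad\mathcal G\simeq\frac{\sqrt h}n\mathsf G,\quad\mathsf G=\psi(t)\partial_x.$$

Put $\Theta_0=\mathcal G$. Put $\Theta_\nu=[\mathcal T,\Theta_{\nu-1}]$ for $1\le\nu\le j$, and $\Theta_\nu=[\mathcal G,\Theta_{\nu-1}]$ for $j<\nu\le j+q$. All these maps preserve $t$. For $1/4<t<2$,
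$$[\mathsf T,t^{-i}G_{i-1}\partial_x]=t^{-i-1}G_i\partial_x,\qquad[\mathsf G,t^{-i}G(x)\partial_x]=t^{-i-1}G'(x)\partial_x.$$
By (24), $\Theta_{j+q}$ thus acts on level $0$ as $x\mapsto x+\zeta(x)$, where
$$\zeta=\alpha\big((k_0/n)^{-j-q-1}G_j^{(q)}+o(1)\big)$$
in the $C^1$ norm. For large $n$ we have $|\zeta|\le C\alpha$ and $|\zeta'|\le1/2$ on $\mathbb R$, and $|\zeta|\ge c\alpha$ on $J$. For $u=u_{k_0}$, Taylor's formula and (17) now give
$$\|u(\cdot+\zeta)-u\|\ge\|\zeta u'\|-C\alpha^2\|u''\|\ge(c\alpha\tau-C\alpha^2\tau^2)\|u\|-O(n^{-\infty}). \tag{25}$$
These constants $c,C$ do not depend on $\varepsilon_0$. If $\varepsilon_0<c/C$, the right side is eventually at least a fixed positive multiple of $\mathsf e$.

On the other hand, call a $t$-preserving map *negligible at level $i$* if composing $u_{k_i}$ with its action on that level changes $u_{k_i}$ by $o(\mathsf e)$ in norm. All our maps have Jacobians $1+o(1)$, so this property passes to inverses and to products of boundedly many factors. If $\Theta$ is negligible at level $i+1$, where it acts by a map $\varphi$, then by (23), up to errors of norm $o(\mathsf e)$,
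$$u_{k_i}\circ(T_i^w)^{-1}\circ\varphi\circ T_i^w\approx u_{k_{i+1}}\circ\varphi\circ T_i^w\approx u_{k_{i+1}}\circ T_i^w\approx u_{k_i}.$$
So $\mathcal T^{-1}\circ\Theta\circ\mathcal T$ is negligible at level $i$.

By (22) and induction, $\Theta_\nu$ is negligible at levels $0,\dots,j-\nu$ for $\nu\le j$. Hence $\Theta_{j+q}$ is negligible at level $0$. This contradicts (25), and (21) is proved. □

*Proof of Theorem 4.* Take $\rho,p,N$ from Lemma 13. Choose $\eta$ and $x_0$ as in Lemma 15, with
$$2\eta N<\rho-r,\qquad(\beta+2)\eta<(\beta-1)/2-r.$$
Put $\tilde Y_k=T_{n_0,k}(Y_{n_0})$ and $\tilde Z=\sqrt n\,\tilde Y_n$.

Consider the event that $\Omega_n$ occurs, that $|Z_{n_0}|\le n^\eta$, and that $U_k=\tilde U_k$ for $n_0\le k\le n$. Its complement has probability $o(n^{-r})$, by Lemma 14 and because $nP(|U|>\sqrt n)=o(n^{1-m/2})$. On this event Gronwall's inequality gives $|Y_k|+|\tilde Y_k|\le Cn^{\eta-1/2}$ for $n_0\le k\le n$. Therefore
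$$|F(Y_k)-\tilde F(\tilde Y_k)|\le Cn^{\beta(\eta-1/2)}+C|Y_k-\tilde Y_k|.$$
A second application of Gronwall's inequality shows that, with probability $1-o(n^{-r})$,
$$|Z_n-\tilde Z|\le n^{-r-2\eta}\qquad\text{and}\qquad\chi_{x_0}(\tilde Y_n)=1. \tag{26}$$

Define a finite measure by $\tilde\mu(g)=E[g(\tilde Z)\chi_{x_0}(\tilde Y_n)]$. Its Fourier transform at $t$ is $Eu_{n_0}(Y_{n_0})$ with $\tau=t\sqrt n$. By Lemma 15 this is $O(n^{-\infty})$ for $n^\eta\le|t|\le n^{r+2\eta}$.

Let $\mathcal K$ be the real Schwartz function with Fourier transform $\chi(t/n^\eta)$, and put $g_x(z)=\int_{-\infty}^{x-z}\mathcal K$. Then $|g_x^{(i)}|\le C_in^{i\eta}$, and $x\mapsto\tilde\mu(g_x)$ is the distribution function of $\tilde\mu*\mathcal K$.

We use Esseen's inequality [11, Chapter V]. If a finite measure $\mu$ and a finite signed measure $\mu'$ have the same total mass, and $\mu'$ has a continuous density bounded in modulus by $D$, then for every $T>0$ their distribution functions differ by at most
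$$C\int_{-T}^T\frac{|\hat\mu(t)-\hat\mu'(t)|}{|t|}\,dt+\frac{CD}T.$$
The transforms of $\tilde\mu$ and $\tilde\mu*\mathcal K$ agree for $|t|\le n^\eta$. With $T=n^{r+2\eta}$ and $D=Cn^\eta$ we obtain, uniformly in $x$,
$$\tilde\mu(-\infty,x]=\tilde\mu(g_x)+O(n^{-r-\eta}).$$

Let $R=n^\eta$. Then $\|g_x\chi_R\|_{p,N}\le Cn^{2\eta N}$ and $\|g_x\chi_R\|_{m,0}\le C$. By (26), Lemma 14 and (8), in this order,
$$\tilde\mu(g_x)=\mu_n(g_x)+o(n^{-r})=\mu_n(g_x\chi_R)+o(n^{-r})=\Psi_n(g_x\chi_R)+o(n^{-r}).$$
The density and the Fourier transform of $\Psi_n$ are Gaussian functions times polynomials of fixed degree with bounded coefficients. Hence $\Psi_n(g_x\chi_R)=\Psi_n(-\infty,x]+O(n^{-\infty})$.

By (26), $P(Z_n\le x)$ lies between the two numbers $\tilde\mu(-\infty,x\pm n^{-r-2\eta}]$, up to $o(n^{-r})$. As $\Psi_n$ has a bounded density, it follows that
$$\sup_x\big|P(Z_n\le x)-\Psi_n(-\infty,x]\big|=o(n^{-r}). \tag{27}$$
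Here $\ell_0(-\infty,x]=\Phi(x)$ and $\ell_j(-\infty,x]=-H_{j-1}(x)\phi(x)$ for $j\ge1$.

Finally, $W_n=Z_{n+1}/y_{n+1}$ with $y_n^2=\operatorname{var}Z_n$. The set $\Lambda$ is closed under addition. By Lemma 14, $y_n-1$ is therefore a finite combination of terms $n^{-\gamma}(\log n)^l$ with $\gamma\in\Lambda\cap(0,r]$, plus $o(n^{-r})$. Replace $x$ by $xy_n$ in (27) and expand around $y_n=1$. The Taylor remainders are uniform in $x$ because of the Gaussian factor. Then replace $n$ by $n+1$ and re-expand in $n$. This gives (3). These operations create no logarithm if none was present, so the remaining assertions follow from Lemma 13. □

*Proof of Theorems 5 and 6.* The assumptions imply (2) and Condition 3 for $r=1/2$ and $r=1$, respectively. It remains to compute the terms. From (7),
$$D_1=\tfrac16EU^3\,\partial^3-b_2z^2\partial.$$
Put $b=EU^3/6-b_2$. Leibniz's rule and Gaussian integration by parts give
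$$\ell_jD_1=b\ell_{j+3}-b_2\big((2j+1)\ell_{j+1}+j(j-1)\ell_{j-1}\big).$$
In particular $\ell_0D_1=b\ell_3-b_2\ell_1$. For $r=1/2$ and $\delta>1/4$, formulas (11) and (12) yield
$$\Psi_n=\ell_0+\bar\kappa_n\ell_1+\frac{\kappa_3}{6\sqrt n}\ell_3$$
up to terms of order $o(n^{-1/2})$. By Lemma 14, $y_n=1+o(n^{-1/2})$, and Theorem 5 follows.

Now let $r=1$ and $\delta>1/2$. From (7),
$$A_2=\frac{EU^4}{24}\partial^4-\delta^2z\partial^3+\Big(\delta+\frac{\delta^2z^2}2\Big)\partial^2-\Big(\frac18+\frac\lambda2+b_3z^2\Big)z\partial.$$
Since $\ell_0L=0$, we have $\ell_0D_2=\ell_0A_2$. The coefficient of $k^{-1}$ in $\Xi_k$ is $(\kappa_1\ell_1+\kappa_3\ell_3/6)D_1+\ell_0D_2$. Up to a multiple of $\ell_2$ it equals
$$\frac{b\kappa_3}6\ell_6+\Big(b\kappa_1-\frac76b_2\kappa_3+\frac{EU^4-12\delta^2}{24}-b_3\Big)\ell_4.$$
By (12), the coefficient of $\ell_j$ is to be divided by $j\delta-1$. Using $b=(3\delta-\frac12)\kappa_3/6$ and $b_2=-(\delta-\frac12)\kappa_1$, we find, up to $o(1/n)$,
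$$\Psi_n=\ell_0+\frac{\kappa_1\ell_1+\kappa_3\ell_3/6}{\sqrt n}+\frac{c_*\ell_1}{n^\delta}+\frac1n\Big(\kappa_2\ell_2+\frac{\kappa_4+4\kappa_1\kappa_3}{24}\ell_4+\frac{\kappa_3^2}{72}\ell_6\Big)$$
with some constant $\kappa_2$. Lemma 14 gives $y_n^2=1+(2\kappa_2-\kappa_1^2)/n+o(1/n)$. Normalization by $y_n$ thus replaces $\kappa_2$ by $\kappa_1^2/2$, which proves Theorem 6. □

*Proof of Proposition 9.* (a) Solving (1) gives, for $n\ge\lambda$,
$$f_1\binom n\lambda(X_{n+1}-\vartheta)=\sum_{k=\lambda}^n\binom{k-1}{\lambda-1}V_k.$$
The right side is integer-valued with standard deviation $O(n^\delta)$. By Chebyshev's inequality it has an atom of mass at least $cn^{-\delta}\ge cn^{-r}$. So no continuous function approximates the distribution function of $W_n$ uniformly up to $o(n^{-r})$.

(b) Relation (3) implies $P(|W_n|>\log n)=o(n^{-r})$. We contradict this, taking $a=1$ and $\vartheta=0$.

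Suppose first that $m<2r+2$, and choose $m'\in(m,2r+2)$. Let $f(x)=\lambda x$ and $X_1=0$, and let $V$ be symmetric with $P(|V|>x)=x^{-m'}$ for $x\ge1$. Then $X_{n+1}$ is a weighted sum of the $V_k$, with weights at least $c/n$ for $n/2\le k\le n$, and $\sigma_n=O(n^{-1/2})$. Lévy's inequality for symmetric summands gives
$$P(|W_n|>\log n)\ge\tfrac12P\Big(\max_{n/2\le k\le n}|V_k|>C\sqrt n\log n\Big)\ge cn^{1-m'/2}(\log n)^{-m'}.$$
This is not $o(n^{-r})$.

Now suppose that $2r+2\le m<2r+r/\delta=2\lambda r/\delta$. Choose $m'>m$ and $K_1\in(1/2,\min\{1,\lambda\})$ with $m'K_1\delta/\lambda<r$. Let $f(x)=\lambda x$ for $x\le1$ and $f(x)=K_1x$ for $x>1$. Let $V$ be uniform on $[-1,1]$, and let $P(X_1>x)=x^{-m'}$ for $x\ge1$.

As long as the preceding iterates exceed $1$, we have $X_k\ge ck^{-K_1}X_1-1/K_1$. Hence $X_1\ge Cl^{K_1}$ implies $X_l>1$. Since $f(x)\le\lambda x$ everywhere,
$$X_{k+1}\ge(1-\lambda/k)X_k+V_k/k.$$
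For $\lambda<l\le n$, on the event $\{X_1\ge Cl^{K_1}\}$, it follows that $X_{n+1}$ is at least $c(l/n)^\lambda$ plus a symmetric variable independent of $X_1$. With $l=\lceil(n^\delta\log^2n)^{1/\lambda}\rceil$ we obtain
$$P\big(X_{n+1}\ge cn^{-1/2}\log^2n\big)\ge cl^{-m'K_1},$$
which is not $o(n^{-r})$. Since $\sigma_n=O(n^{-1/2})$ by Lemma 10, (3) fails. □
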